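# Exponential Lower Bounds for Independent Policy Optimization in Two-Agent Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast independent policy optimization can reach a Nash equilibrium of a Markov potential game. For one agent and a fixed discount factor, policy iteration and policy mirror ascent converge linearly. We prove that this fails with two agents, even if they share one reward, have two actions each, and visit all states almost uniformly under every policy. We construct a game with $4n$ states and an initial policy from which *every* algorithm whose agents move along ascent directions of their Q functions needs $2^{n-1}$ iterations to reach accuracy $2^{-O(n)}$, whatever its learning rates and update schedule. The construction also shows that the exponents in the known $O(1/\epsilon)$ bound for best response dynamics and $O(1/\epsilon^2)$ bounds for policy gradient and proximal-Q cannot be improved, already with $O(\log\frac1\epsilon)$ states. Natural policy gradient with bounded learning rates takes time doubly exponential in the number of states. Finally, computing an equilibrium that best response dynamics can reach is PSPACE-hard. All results hold under both the average reward and the discounted criterion.

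## 1 INTRODUCTION

Independent learning is the simplest way to train several agents in a shared environment. Each agent regards the others as part of the environment and improves its own policy. Markov potential games, which include all games with a common reward, are a central setting in which this provably works. Independent policy gradient finds an $\epsilon$-Nash equilibrium in $O(1/\epsilon^2)$ iterations under discounting (Leonardos et al., 2022; Zhang et al., 2021; Ding et al., 2022). Cheng et al. (2024) obtained this rate under the average reward criterion for policy gradient, proximal-Q and natural policy gradient (NPG).

A single agent does much better. For a fixed discount factor, policy iteration is strongly polynomial (Ye, 2011; Hansen et al., 2013). Proximal-Q and NPG need $O(1/\epsilon)$ iterations with a constant learning rate, and $O(\log\frac1\epsilon)$ with increasing rates (Agarwal et al., 2021; Xiao, 2022). A common-reward game is a Markov decision process (MDP) whose action is split among the agents. One might therefore hope to recover these rates by a sharper analysis, larger steps or a better update order, at least for two agents in a rapidly mixing environment.

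This paper shows that none of these can succeed. Splitting a four-action MDP between two agents can make every path of independent improvements exponentially long.

### 1.1 Contributions

- We prove an exponential lower bound for all independent improvement algorithms at once (Theorem 1). The class includes policy gradient, mirror ascent with any regularizing divergence, agent-by-agent policy iteration and sequential best responses. Learning rates and schedules may be chosen with full knowledge of the game. Every Nash equilibrium of the hard game is globally optimal.
- For best response dynamics and policy iteration, the bound becomes $\epsilon^{-1+\xi}$ for any $\xi>0$, which has the optimal exponent (Theorem 2). Predicting their outcome is PSPACE-hard (Theorem 3).
- From the uniform policy, policy gradient and proximal-Q need $\epsilon^{-1+\xi}$ iterations with arbitrary learning rates and $\epsilon^{-2+\xi}$ with bounded ones (Theorem 4). Thus the exponent in the bounds of Cheng et al. (2024) for these algorithms is optimal.
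- From the uniform policy, NPG with bounded learning rates needs $\Omega(2^{2^n})$ iterations on $4n$ states (Theorem 5).

The table compares the rates. Our games have $O(\log\frac1\epsilon)$ states and a mixing rate that depends only on $\xi$. Factors polynomial in the number of states are omitted.

| Algorithm | One agent, upper bound | Two agents, lower bound |
|---|---|---|
| Policy iteration | $\log(1/\epsilon)$ | $\epsilon^{-1+\xi}$ |
| Policy gradient or proximal-Q, bounded rates | $1/\epsilon$ | $\epsilon^{-2+\xi}$ |
| Proximal-Q, arbitrary rates | $\log(1/\epsilon)$ | $\epsilon^{-1+\xi}$ |
| NPG, bounded rates | $1/\epsilon$ | $\exp(\epsilon^{-\Omega(1)})$ |
| NPG, arbitrary rates | $\log(1/\epsilon)$ | $\epsilon^{-\Omega(1)}$ |

**Comparison with Previous Works.** The closest lower bounds concern static potential games. Panageas et al. (2023) proved that fictitious play can take exponential time with two players. Anagnostides et al. (2026) proved the same for follow-the-regularized-leader, which includes NPG, and gave a doubly exponential bound for fictitious play with many players. These results exploit the inertia of particular algorithms. They cannot extend to all improvement algorithms, because a strictly improving pure path in a static game is no longer than the payoff table. Our paths are exponentially long in games with only $16n$ state-action pairs. Theorem 5 combines our construction with their inertia argument.

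### 1.2 Related Works

**Markov Potential Games.** Sequential best responses find an $\epsilon$-Nash equilibrium after $O(1/\epsilon)$ improvements, a fact used by Song et al. (2022). Agent-by-agent policy iteration is studied by Bertsekas (2021). The NPG bounds of Zhang et al. (2022), Sun et al. (2023) and Cheng et al. (2024) contain constants that depend on the trajectory and are not bounded in terms of the size of the game.

**Lower Bounds for MDPs and Local Search.** Our starting point is the binary counter of Klee and Minty (1972). Melekopoglou and Condon (1994) used such counters to defeat particular switching rules in MDPs. Fearnley (2010) and Zhong and Ye (2026) proved exponential bounds for Howard's rule, and Fearnley and Savani (2015) proved PSPACE-completeness for Dantzig's rule. By Ye (2011), these last three results require a growing effective horizon. Instances on which all improving paths are long, and PSPACE-hardness of the reachable local optimum, are classical for succinctly described problems such as congestion games (Papadimitriou et al., 1990; Fabrikant et al., 2004). Our instances are explicit MDPs that a central planner solves in strongly polynomial time.

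## 2 PRELIMINARIES

### 2.1 Average Reward Markov Potential Games

We consider two agents, $S$ states, transition probabilities $P(s'|s,a,b)$ and a common reward $r(s,a,b)\in[0,1]$. A policy $\pi=(\pi_1,\pi_2)$ assigns each agent a distribution over its actions at every state, and the agents randomize independently. All our chains are ergodic. We write $\nu^\pi$ for the stationary distribution and $\rho^\pi$ for the average reward. Such a game is a Markov potential game with potential $\rho^\pi$.

**Definition 1.** For $\gamma\in(0,1)$, such a game is *$\gamma$-simple* if both action sets are $\{-1,+1\}$ and, for all states, actions and policies,
$$P(s'|s,a,b)\ge\frac{1-\gamma}{S},\qquad \nu^\pi(s)\le\frac{2}{(1-\gamma)S}.$$

In a $\gamma$-simple game, every policy contracts total variation distance by a factor $\gamma$, and $\nu^\pi(s)\ge(1-\gamma)/S$. The distribution mismatch coefficient $\max_{\pi,\pi'}\|\nu^\pi/\nu^{\pi'}\|_\infty$ is at most
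$$\bar D:=2/(1-\gamma)^2.$$

We can also write $P=(1-\gamma)\mathrm{Unif}+\gamma\tilde P$ for a transition kernel $\tilde P$. Then $\rho^\pi$ is the normalized $\gamma$-discounted value under $\tilde P$ from the uniform distribution, and the two models have the same advantage functions. Hence all our results also hold for discounted games with the fixed discount factor $\gamma$.

### 2.2 Value Functions and Independent Updates

The differential value functions satisfy
$$Q^\pi(s,a,b)=r(s,a,b)-\rho^\pi+\sum_{s'}P(s'|s,a,b)V^\pi(s'),\qquad V^\pi(s)=\mathbb E_{\pi}Q^\pi(s,a,b).$$
Let $\overline Q_i^\pi(s,\cdot)$ be $Q^\pi$ averaged over the other agent's action. If $\pi'$ differs from $\pi$ only for agent $i$, the performance difference lemma (Cheng et al., 2024, Lemma 1) states that
$$\rho^{\pi'}-\rho^\pi=\sum_s\nu^{\pi'}(s)\big\langle\overline Q_i^\pi(s,\cdot),\,\pi_i'(\cdot|s)-\pi_i(\cdot|s)\big\rangle.\tag{1}$$

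With learning rates $\beta_t>0$, the three algorithms update every agent and state as follows, where Proj is Euclidean projection onto the simplex:
$$\begin{aligned}
\text{policy gradient:}\quad&\pi_i^{t+1}(\cdot|s)=\mathrm{Proj}\big(\pi_i^t(\cdot|s)+\beta_t\nu^{\pi^t}(s)\overline Q_i^{\pi^t}(s,\cdot)\big),\\
\text{proximal-Q:}\quad&\pi_i^{t+1}(\cdot|s)=\mathrm{Proj}\big(\pi_i^t(\cdot|s)+\beta_t\overline Q_i^{\pi^t}(s,\cdot)\big),\\
\text{NPG:}\quad&\pi_i^{t+1}(a|s)\propto\pi_i^t(a|s)\exp\big(\beta_t\overline Q_i^{\pi^t}(s,a)\big).
\end{aligned}\tag{2}$$

**Definition 2.** A step $\pi\to\pi'$ is an *ascent step* if
$$\big\langle\overline Q_i^\pi(s,\cdot),\,\pi_i'(\cdot|s)-\pi_i(\cdot|s)\big\rangle\ge0\quad\text{for all } i,s.$$
An *improvement sequence* is a sequence of policies in which each step is an ascent step or replaces one agent's policy by a best response. It is *deterministic* if all its policies are.

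An ascent step may change any set of agents and states, by any amounts. Every update that maximizes $\beta\langle\overline Q_i^\pi(s,\cdot),p\rangle$ minus a divergence from the current policy is an ascent step. This includes the updates (2) and greedy updates.

### 2.3 Performance Metric

Let
$$\text{Nash-gap}(\pi):=\max_i\max_{\pi_i'}\big(\rho^{\pi_i',\pi_{-i}}-\rho^\pi\big).$$
A policy is an $\epsilon$-Nash equilibrium if its gap is at most $\epsilon$. We bound the gap of every iterate from below. The bounds therefore apply to the last iterate, the best iterate and the time-averaged Nash regret.

## 3 INDEPENDENT IMPROVEMENT ALGORITHMS

### 3.1 Networks of Two-by-Two Games

A *network* consists of $K$ *cells*. Cell $k$ is a two-by-two common-payoff game whose entries are affine in a vector of *signals* $u$:
$$q_k(a,b)=\phi_k(a,b)+\sum_{j=1}^K C_{kj}(a,b)\,u_j.$$
The network is *admissible* if $|\phi_k|\le2$ and the matrix $M_{kj}:=\max_{a,b}|C_{kj}(a,b)|$ has all row and column sums at most $\gamma/2$.

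Given the agents' mixed actions in all cells, the signals are defined by $u_k=\mathbb E\,q_k(a,b)$. In an admissible network this system is a contraction, so it has a unique solution.

**Lemma 1 (Realization).** For every admissible network there is a $\gamma$-simple game with states $X_1,R_1,\dots,X_K,R_K$ such that actions have no effect at the states $R_k$ and, for every $\pi$,
$$4\big(Q^\pi(X_k,a,b)-V^\pi(R_k)\big)=q_k(a,b).$$
Here the mixed actions in cell $k$ are those of $\pi$ at $X_k$.

We may thus work with networks. An agent's *preference* in cell $k$ is
$$A:=4\big(\overline Q_i^\pi(X_k,+1)-\overline Q_i^\pi(X_k,-1)\big).$$
An ascent step cannot move an agent's mean action against the sign of its preference.

### 3.2 The Counter Game

Fix $n\ge2$ and $0<\eta\le\gamma/100$, and put
$$c=\frac\gamma2-4\eta,\quad w_k=\frac{\eta c^k}{100},\quad \eta_l=\frac{\eta}{l^2},\quad \Delta=\frac{\eta w_n}{n^2},\quad \ell=\frac{\Delta}{1000n},\quad L=\frac{20}\eta.$$
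Two further parameters, $0<\theta\le\ell$ and $0<\zeta\le2$, are chosen in each theorem.

The network has *counter cells* $1,\dots,n$ and *starter cells* $n+1,\dots,2n$. With the constant $u_0:=-w_0$, the payoffs are:

| | $(+1,+1)$ | $a\ne b$ | $(-1,-1)$ |
|---|---|---|---|
| Counter cell $k$ | $cu_{k-1}$ | $h_k-g$ | $-cu_{k-1}-2g$ |
| Starter cell | $0$ | $-1$ | $-\zeta$ |

where
$$h_k=-w_k+\theta-\sum_{j=k+1}^n\eta_{j-k}(w_j-u_j),\qquad g=-\frac\eta n\sum_{j=n+1}^{2n}u_j\ge0.\tag{3}$$
All row and column sums of $M$ are at most $c+4\eta=\gamma/2$. Lemma 1 gives a $\gamma$-simple game with $4n$ states, which we call the *counter game*. In counter cell $k$, an agent whose partner has mean action $y$ has preference
$$A=cu_{k-1}+g-y\,h_k.\tag{4}$$

The starter cells serve only to handle uniform initialization, so suppose for now that $g=0$. If the agents agree in every cell, then $u_k=\pm w_k$. Read the sign of $u_k$ as a binary digit. Reversing both actions in cell $k$ flips digit $k$ and all later digits. A central planner makes all digits positive in at most $n$ moves by starting from cell 1.

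Independent agents must instead leave the bad diagonal entry $-w_k$ through the off-diagonal entry $h_k$. By (3), this is profitable only when all later digits are positive. So the agents are forced to count in binary. The work lies in showing that mixed and simultaneous moves offer no shortcut.

We first show that there is no approximate equilibrium before the leading digit changes. Let
$$\epsilon_n:=\frac{(1-\gamma)\zeta\theta}{640n}.$$

**Lemma 2 (No early equilibrium).** If both mean actions are nonnegative in cell 1 and in every starter cell, then $\text{Nash-gap}(\pi)>\epsilon_n$. If $\zeta=2$, every Nash equilibrium maximizes $\rho^\pi$.

### 3.3 The Lower Bound

A *stage* is an integer $0\le m\le2^{n-1}$, written with $n$ binary digits, most significant first. We use the following notation in stage $m$.

- Counter cell $k$ is *set*, with $d_k=+1$, if digit $k$ is 1. Otherwise it is *waiting*, with $d_k=-1$. Put $d_0=-1$.
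- The *assigned action* of cell $k$ is $\sigma_k=d_{k-1}d_k$.
- The *deviation* $\delta_k\in[0,2]$ is the sum of the two agents' probabilities of $-\sigma_k$.
- The *pull* $I_k$ is the smaller of the two agents' values of $\sigma_kA$.
- $k_-$ is the last waiting cell. For $m\ge1$, the last set cell $k_+$ is called *active*.

In passing from $m$ to $m+1$, cell $k_-$ becomes active and all later cells become waiting. Only the assigned action of $k_-$ changes.

**Definition 3.** A policy is *$m$-regular* if:

1. all mean actions in starter cells are nonnegative, and $g\le2\theta$;
2. $w_k\delta_k\le\ell$ for every waiting cell;
3. $\delta_k\le1/(50n)$ for every set cell other than the active one.

The actions in the active cell are unrestricted.

**Lemma 3 (Gates).** Consider an $m$-regular policy, and let $\Lambda$ be the maximum of $\theta$ and of $w_k\delta_k$ over the waiting cells.

(a) Every counter cell other than $k_+$ and $k_-$ has $I_k\ge\Delta/2$.

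(b) We have $I_{k_-}\ge-14\ell$. If $m\ge1$ and $\delta_{k_+}\ge1$, then $I_{k_-}\ge\Delta/2$.

(c) If $I_{k_-}\le\theta$, then $w_j\delta_j\le L(j-k_-)^2\Lambda$ for $k_-<j\le n$. If also $m\ge1$, then $\delta_{k_+}\le1/(50n)$.

We divide a sequence of ascent steps from a 0-regular policy into stages as follows. Begin in stage 0. Before each step, test whether $I_{k_-}\le\theta$. If so, pass to the next stage, and call this a *release*. The step then belongs to the resulting stage. Stop on reaching stage $2^{n-1}$. A release is *clean* if $w_j\delta_j\le\ell$ for $k_-<j\le n$.

**Lemma 4 (Counting).** As long as all releases are clean, the following hold.

(a) All policies in stage $m$, including its first and last, are $m$-regular. Outside the active cell, no agent increases its probability of $-\sigma_k$ during the stage.

(b) For $m\ge1$, the active cell has deviation at least $3/2$ when the stage begins, and at most $1/(50n)$ when it ends.

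(c) If $\pi^T$ is an $\epsilon_n$-Nash equilibrium, then $2^{n-1}$ releases occur before time $T$.

An algorithm can leave a small deviation in a cell and use it later to open that cell's gate early. By Lemma 3(c), this enlarges deviations only in later cells. Errors therefore compound over the $n$ digits, not over the exponentially many stages, and a small $\theta$ keeps all releases clean.

**Theorem 1.** For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. For each $n\ge2$, there are a $\gamma$-simple game with $4n$ states and a number $\epsilon_n\ge2^{-Cn}$ such that:

(a) every Nash equilibrium maximizes the common reward;

(b) if both agents initially play $+1$ with probability at least $1-\epsilon_n$ at every state, then every improvement sequence satisfies
$$\text{Nash-gap}(\pi^t)>\epsilon_n\qquad\text{for all }t<2^{n-1}.$$

For rational $\gamma$, the game has description length polynomial in $n$. Thus no algorithm in this class converges in $\mathrm{poly}(S,\log\frac1\epsilon)$ iterations from every initial policy, however small the fixed $\gamma$ is.

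## 4 BEST RESPONSE AND POLICY ITERATION

Deterministic policies leave no small deviations behind, so $\theta$ can be much larger. Define
$$\chi(\gamma):=\frac{\ln2}{\ln(2/\gamma)},$$
which tends to 1 as $\gamma\to1$.

**Theorem 2.** Let $\gamma\in(0,1)$ and $0<\chi<\chi(\gamma)$. For all sufficiently small $\epsilon$, there are a $\gamma$-simple game with $O(\log\frac1\epsilon)$ states and an initial policy from which every deterministic improvement sequence needs at least $\epsilon^{-\chi}$ steps to reach an $\epsilon$-Nash equilibrium.

Alternating best responses reach such an equilibrium within $1/\epsilon+1$ steps, since until then every step after the first gains more than $\epsilon$. So the exponent 1 cannot be lowered, even at the cost of a polynomial factor in $S$ and an arbitrary function of $\gamma$.

The off-diagonal entries can enforce any rule computed by a circuit, not just the counting rule. With the counter as a clock, the agents then simulate an arbitrary polynomial-space computation.

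**Theorem 3.** Fix a rational $\gamma\in(0,1)$. Given a $\gamma$-simple game and a deterministic policy $\pi^0$, it is PSPACE-hard to compute any Nash equilibrium reachable from $\pi^0$ by a deterministic improvement sequence. Such an equilibrium always exists and can be computed in polynomial space.

## 5 POLICY GRADIENT AND PROXIMAL-Q

We now run the algorithms (2) from the uniform policy, the initialization used by Cheng et al. (2024). The rates $\beta_t$ may be chosen adaptively, but they are shared by all agents and states. For small $\zeta$, the starter cells begin near a saddle point. While they escape it, the term $g$ drives every counter cell to $(+1,+1)$.

**Lemma 5 (Uniform initialization).** Let $E=1/2$ for policy gradient and proximal-Q, and $E=\ln(2/\theta)$ for NPG. Set $\zeta=\frac12e^{-16\bar DE/\eta}$ and start from the uniform policy. There is a time $t_0\le\infty$ such that no $\pi^t$ with $t<t_0$ is an $\epsilon_n$-Nash equilibrium. If $t_0$ is finite, then $\pi^{t_0}$ is 0-regular with all $\delta_k\le\theta$, and with all $\delta_k=0$ for the first two algorithms.

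For the projected algorithms, small deviations vanish before they can open a gate early. This again permits a large $\theta$.

**Theorem 4.** Let $\gamma\in(0,1)$ and $0<\chi<\chi(\gamma)$. For all sufficiently small $\epsilon$, there is a $\gamma$-simple game with $O(\log\frac1\epsilon)$ states in which the following holds. If policy gradient or proximal-Q starts from the uniform policy and $\pi^T$ is an $\epsilon$-Nash equilibrium, then
$$T\ge\epsilon^{-\chi}\qquad\text{and}\qquad\sum_{t<T}\beta_t\ge\epsilon^{-1-\chi}.$$

With bounded rates this gives $T=\Omega(\epsilon^{-1-\chi})$, and the exponent $1+\chi$ can be arbitrarily close to 2. On the same games, Theorems 1 and 3 of Cheng et al. (2024) give $T=\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$.

## 6 NATURAL POLICY GRADIENT

Under NPG, a waiting cell keeps accumulating log-odds in favor of its assigned action. After its release, it loses them at a much lower speed. Each stage thus costs a constant factor more than the previous one.

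**Theorem 5.** For every $\gamma\in(0,1)$ there is a constant $C$ such that, for each $n\ge2$, some $\gamma$-simple game with $4n$ states has the following property. If NPG starts from the uniform policy and $\pi^T$ is a $2^{-Cn}$-Nash equilibrium, then
$$T\ge2^{n-1}\qquad\text{and}\qquad\sum_{t<T}\beta_t\ge2^{2^n}.$$

In particular, NPG with bounded rates admits no iteration bound of the form $2^{\mathrm{poly}(S)}\mathrm{poly}(1/\epsilon)$, even for two agents with two actions each.

## 7 CONCLUSION

The linear convergence of single-agent policy optimization does not extend to two independent agents. The obstruction persists with a common reward, fast mixing, bounded distribution mismatch and no suboptimal equilibria. Theorems 1–3 use a prescribed initialization, while Theorems 4 and 5 use the uniform one. The results do not cover methods that sometimes move against the current Q function, for example through momentum, optimism or deliberate exploration. A method with running time $\mathrm{poly}(S,\log\frac1\epsilon)$ from every initialization must sometimes take steps outside Definition 2.

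## A PROOFS OF SECTION 3

### A.1 Proof of Lemma 1

Let $S=2K$ and $p_k=(1-2\sum_jM_{kj})/S$, so that $(1-\gamma)/S\le p_k\le1/S$.

At $R_k$, the reward is $1/2$, and each of $X_j$ and $R_j$ is the next state with probability $p_k+M_{kj}$. At $X_k$, the reward is $1/2+\phi_k(a,b)/4$, and
$$P(X_j|X_k,a,b)=p_k+M_{kj}+C_{kj}(a,b),\qquad P(R_j|X_k,a,b)=p_k+M_{kj}-C_{kj}(a,b).$$
These are probability distributions with all entries at least $(1-\gamma)/S$.

Put $u_j=4(V^\pi(X_j)-V^\pi(R_j))$. Subtracting the Bellman equations at $X_k$ and $R_k$ gives $4(Q^\pi(X_k,a,b)-V^\pi(R_k))=q_k(a,b)$. Averaging over $(a,b)$ shows that $u$ is the signal vector.

Finally, let $N_j=\nu^\pi(X_j)+\nu^\pi(R_j)$. By stationarity and the column sum bound,
$$N_j=\sum_kN_k(2p_k+2M_{kj})\le2/S+\gamma\max_kN_k.$$
Hence $N_j\le2/((1-\gamma)S)$. ∎

### A.2 Auxiliary Estimates

Sums over $j>k$ range over counter cells. We repeatedly use
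$$c\le\tfrac12,\qquad\sum_l\eta_l\le2\eta\le0.02,\qquad\sum_{j>k}w_j\le w_k,\qquad\theta\le\ell\le10^{-5}w_n/n.$$

In a starter cell, an agent whose partner has mean action $y$ has preference
$$A=y+\zeta(1-y)/2.\tag{5}$$
This is at least $\zeta/2$ if $y\ge0$ or $\zeta=2$. So once all starter means are nonnegative, ascent steps never decrease them and never increase $g$. Also, a starter's value of $-u_j$ is at least the probability that $a\ne b$, and at most the sum of the two probabilities of $-1$.

Now consider counter cell $k$ with mean actions $x,y$. For $\sigma\in\{\pm1\}$, let $\delta$ be the sum of the two probabilities of $-\sigma$. Then
$$u_k=(1-\delta)\,\sigma cu_{k-1}+\frac{1-xy}2\,h_k-\Big(1-\frac{x+y}2\Big)g,\qquad0\le\frac{1-xy}2\le\delta.\tag{6}$$

**Lemma 6.** If $g\le2\theta$, then every counter cell has $|u_k|\le1.1w_k$, $0.9w_k\le-h_k\le1.1w_k$ and $|A|\le3w_k$. Moreover,
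$$|u_k-\sigma cu_{k-1}|\le2.2w_k\delta+2g,\tag{7}$$
$$u_k\le(1-\delta)\,\sigma cu_{k-1},\tag{8}$$
$$\sigma A\ge\sigma cu_{k-1}-h_k-2.2w_k\delta-g.\tag{9}$$

*Proof.* The value of $g$ depends only on the starter actions. Consider the box $|u_j|\le1.05w_j+4g$ for $1\le j\le n$. On this box $|u_j|\le1.1w_j$, so (3) gives $-1.03w_k\le h_k\le-0.99w_k$. All four entries of cell $k$ then have absolute value at most $1.05w_k+4g$. The contraction defining the signals thus maps the box into itself, so its fixed point lies there. The remaining claims follow from (4) and (6), using $\sigma y\ge1-2\delta$. ∎

### A.3 Proof of Lemma 2

An agent's *gain* in a cell is the largest increase in expected payoff that it obtains by changing its action, with the entries held fixed.

Suppose that all starter means are nonnegative or that $\zeta=2$. Suppose also that all gains are at most $\zeta e/2$, where $0\le e\le\theta/20$. By (5), each agent plays $-1$ with probability at most $e$ in every starter cell. Thus $g\le2\eta e\le e$, and Lemma 6 applies.

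We show by induction that $|u_k|\ge w_k-16e$. This holds for $k=0$. Let $\sigma$ be the sign of $u_{k-1}$, and let $v=c|u_{k-1}|\ge w_k-8e$. There are two cases.

*Good cell: $\sigma x\ge0$ and $\sigma y\ge0$.* Both agents have $\sigma A\ge v-g\ge0.8w_k$. Their gains are at most $e$, so $\delta\le2.5e/w_k$. By (7), $u_k\ge v-8e$.

*Stuck cell: otherwise.* Say $\sigma x<0$. The first agent plays $-\sigma$ with probability above $1/2$, so it has $\sigma A\le2e$. Since (4) gives $\sigma A\ge v-g+h_k$, we get
$$h_k\le-v+3e.\tag{10}$$
This agent's payoff from $-\sigma$ is at most $\max(-v,h_k)\le-v+3e$. Its mixed action earns at most $e$ more. Hence $u_k\le-v+4e$.

In both cases $|u_k|\ge w_k-16e$, which completes the induction.

If some cell is stuck, let $k$ be the last one. All later cells are good, so $w_j-u_j\le16e$ for $j>k$, and (3) gives $h_k\ge-w_k+\theta-e$. But (10) gives $h_k\le-w_k+11e$. Then $\theta\le12e$, a contradiction. So every cell is good.

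For cell 1 we have $\sigma=-1$, so its two probabilities of $+1$ sum to less than 1. Under the first hypothesis of the lemma this is false, and therefore some gain exceeds $\zeta\theta/40$. Changing that agent's action at that one state and applying (1) gives
$$\text{Nash-gap}(\pi)>\frac{1-\gamma}{4n}\cdot\frac14\cdot\frac{\zeta\theta}{40}=\epsilon_n.$$

Finally, let $\zeta=2$. At a Nash equilibrium all gains vanish, so we may take $e=0$. The actions in all cells are then uniquely determined. All equilibria therefore have the same reward, and a maximizer of $\rho^\pi$ is one of them. ∎

### A.4 Proof of Lemma 3

Put $f_k=w_k-d_ku_k$. Then $f_0=0$ and $\sigma_kcu_{k-1}=d_k(w_k-cf_{k-1})$. By (7),
$$|f_k-cf_{k-1}|\le2.2w_k\delta_k+4\theta.\tag{11}$$
Every counter cell other than $k_+$ has $\delta_k\le1/(50n)$, so
$$\Big|\frac{f_k}{w_k}-\frac{f_{k-1}}{w_{k-1}}\Big|\le\frac1{10n}\qquad(k\ne k_+).\tag{12}$$
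Hence $|f_k|\le w_k/10$ for $k<k_+$, and for all $k$ if $m=0$.

**Set cells.** A set cell has $k\le k_+$, so $\sigma_kcu_{k-1}\ge0.9w_k$. If $k\ne k_+$, then (9) gives $I_k\ge w_k\ge\Delta/2$. For every set cell, including $k_+$, (8) gives
$$f_k\ge cf_{k-1}+0.9w_k\delta_k.$$

**Waiting cells.** Here (11) gives $f_k\ge cf_{k-1}-7\Lambda$. Let $\hat f_k=f_k+14\Lambda$. Since $c\le1/2$, the last two inequalities imply
$$\hat f_k\ge c\hat f_{k-1}\ge0\ \text{ for all }k,\qquad\hat f_k\ge0.9w_k\delta_k\ \text{ for set }k.\tag{13}$$
For a waiting cell, (9) and (3) give
$$I_k\ge cf_{k-1}+\sum_{j>k}\eta_{j-k}(w_j-u_j)-6\Lambda.$$
For set $j$ we have $w_j-u_j=f_j$. Therefore
$$I_k\ge c\hat f_{k-1}+\sum_{j>k,\ j\text{ set}}\eta_{j-k}\hat f_j+\sum_{j>k,\ j\text{ waiting}}\eta_{j-k}(w_j-u_j)-14\Lambda.\tag{14}$$
We use that $\eta_{j-k}w_j\ge\Delta$, $\Lambda\le\ell$ and $0.9\Delta-14\ell\ge\Delta/2$.

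*Case 1: $m\ge1$ and $u_{k_+}<0$.* Then $\hat f_{k_+}\ge w_{k_+}$. By Lemma 6, $w_j-u_j\ge-0.1w_j$ for every $j$.

If $k>k_+$, the first term of (14) is at least $w_k$ by (13), and the last sum is at least $-0.1w_k$.

If $k<k_+$, the terms with $j<k_+$ are nonnegative. The terms with $j\ge k_+$ total at least
$$\eta_{k_+-k}\Big(w_{k_+}-0.1\sum_{j>k_+}w_j\Big)\ge0.9\Delta.$$

So every waiting cell has $I_k\ge\Delta/2>\theta$, and all claims hold.

*Case 2: $m=0$ or $u_{k_+}\ge0$.* By (12), each waiting cell has $f_j\le1.1w_j$, so $w_j-u_j=2w_j-f_j\ge0.9w_j$. Every term of (14) except $-14\Lambda$ is now nonnegative. Hence $I_{k_-}\ge-14\ell$. For every other waiting cell, the term $j=k_-$ gives $I_k\ge\Delta/2$.

For $j>k_-$, (13) and (14) give
$$I_{k_-}\ge0.9\,\eta_{j-k_-}w_j\delta_j-14\Lambda.\tag{15}$$
If $m\ge1$, we also have
$$I_{k_-}\ge0.9\,\Delta\,\delta_{k_+}-14\Lambda.\tag{16}$$
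For $k_+>k_-$ this follows from (15). For $k_+<k_-$ it follows from $c\hat f_{k_--1}\ge0.9w_{k_-}\delta_{k_+}$.

Inequality (16) completes (b). If $I_{k_-}\le\theta\le\Lambda$, then (15) gives $w_j\delta_j\le20\Lambda/\eta_{j-k_-}$, and (16) gives $\delta_{k_+}\le20\ell/\Delta=1/(50n)$. This is (c). ∎

### A.5 Proof of Lemma 4

If an $m$-regular policy has $I_{k_-}>\theta$, then all counter cells except the active one have positive pull. An ascent step cannot increase a probability of $-\sigma_k$ in those cells. It also preserves the starter conditions, by (5). The next policy is therefore $m$-regular.

At a clean release, the newly waiting cells satisfy condition 2 of Definition 3. The previously active cell, if any, has deviation at most $1/(50n)$ by Lemma 3(c). Thus the policy is $(m+1)$-regular. The newly active cell had deviation at most $1/2$ and its assigned action is reversed, so its deviation is now at least $3/2$. By Lemma 3(b), the preceding paragraph applies to the first step of the new stage. This proves (a) and (b).

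For $m<2^{n-1}$, cell 1 is waiting, with $\sigma_1=+1$ and $\delta_1\le1/2$. Lemma 2 then applies to every $m$-regular policy, which proves (c). ∎

### A.6 Proof of Theorem 1

Take $\eta=\gamma/100$, $\zeta=2$ and $\theta=\ell/(2L^n)$. Then $2^{-Cn}\le\epsilon_n\le\theta/2$ for a constant $C$ depending only on $\gamma$. Part (a) is Lemma 2.

For (b), first consider ascent steps only. The initial policy is 0-regular with all $\delta_k\le\theta$. We claim that at all times
$$w_k\delta_k\le L^k\theta\le\ell/2\quad\text{for every waiting cell }k.\tag{17}$$
Lemma 4(a) preserves (17) within a stage. At a release, all waiting cells have index at most $k_-$, so $\Lambda\le L^{k_-}\theta$. For each newly waiting cell $j$, Lemma 3(c) gives
$$w_j\delta_j\le(j-k_-)^2L^{k_-+1}\theta\le L^j\theta,$$
because $l^2\le L^{l-1}$ for $l\ge1$. Hence (17) persists and all releases are clean. At most one release occurs per step, so Lemma 4(c) gives the bound.

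Now allow best responses. Each can be replaced by finitely many ascent steps of the same agent. To do so, run policy iteration for that agent until no action has positive advantage. By (1) and the positivity of $\nu$, the desired best response then has zero expected advantage at every state. One more ascent step reaches it.

By Lemma 4(b), both agents move between any two consecutive releases. The steps replacing one best response therefore contain at most one release, and the same bound holds. ∎

## B PROOFS OF SECTION 4

The replacement of best responses in Appendix A.6 preserves determinism and the bound of one release per original step. It therefore suffices to consider deterministic ascent steps.

### B.1 Proof of Theorem 2

Fix $\eta$ so small that $\chi':=\ln2/\ln(1/c)>\chi$. Take $\zeta=2$ and
$$\theta=\frac{\ell}{Ln^2\bar D},\tag{18}$$
and start with $(+1,+1)$ in every cell.

If all waiting cells have zero deviation, then $\Lambda=\theta$. At the next release, Lemma 3(c) gives $w_j\delta_j\le\ell/\bar D<w_j$ for the newly waiting cells. Deviations are integers, so these are zero too. All releases are thus clean, and reaching an $\epsilon_n$-Nash equilibrium takes at least $2^{n-1}$ steps.

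Here $\epsilon_n=\Theta(c^n/n^6)$. Choose the largest $n$ with $\epsilon_n\ge\epsilon$. As $\epsilon\to0$,
$$n=O(\log\tfrac1\epsilon),\qquad c^{-n}=\epsilon^{-1+o(1)},\qquad2^n=\epsilon^{-\chi'+o(1)}.\tag{19}$$
The theorem follows since $\chi'>\chi$. ∎

### B.2 Proof of Theorem 3

Repeated strict one-state improvements end at an equilibrium by (1), and they can be simulated in polynomial space.

For hardness we reduce from circuit iteration, as do Fearnley and Savani (2015). The input is a circuit $F:\{\pm1\}^N\to\{\pm1\}^N$, a word $W^0$ and an integer $n\ge2$ in unary. The task is to compute $F^{2^{n-1}}(W^0)$. This is PSPACE-hard, since $F$ can be the successor map of a polynomial-space machine with its halting configurations fixed.

**A switching rule.** Take counter switches $1,\dots,n$, followed by two registers $W,W'$ of $N$ memory switches each. Counter switch $k$ has parent $p(k)=k-1$, and every memory switch has parent $n$.

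A *configuration* assigns each switch a value $\sigma_k\in\{\pm1\}$. Its *signs* are $d_0=-1$ and $d_k=\sigma_kd_{p(k)}$, and they determine the configuration. The counter signs encode an integer $0\le m<2^n$ as before.

If $m\bmod4\in\{0,1\}$, the target for $W'$ is $F(W)$. Otherwise the target for $W$ is $F(W')$. At most one switch is *permitted* to flip:

1. If some switch in the target register has the wrong value and sign $-1$, the first such switch is permitted.
2. Otherwise the last counter switch with sign $-1$ is permitted, if there is one.

A counter flip increments $m$ and reverses all memory signs, without changing memory values. So a wrong value that is not corrected at an even $m$ is corrected at $m+1$. Starting from $m=0$ and $W=W^0$, the rule halts with $W=F^{2^{n-1}}(W^0)$.

**The network.** For each switch $k$, take a polynomial-size circuit that reads the signs and outputs $+1$ if $k$ is permitted and $-1$ otherwise. Push all negations to the inputs. Extend the gates to real arguments by
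$$\mathrm{OR}(v,v')=\max(v,v'),\qquad\mathrm{AND}(v,v')=\max(v+v'-1,\,-1).$$

Create one cell per switch, followed by one cell per gate in topological order. Let $K$ be the number of cells, and denote their signals by $z$, with $z_0=-1$.

In a gate cell, agent 1 selects one of the two expressions in the maximum, and agent 2 has no effect. The literals $\pm d_j$ are replaced by $\pm z_j$. Let $o_k$ be the signal of the output gate for switch $k$. Switch $k$ has entries
$$q_k(a,a)=a\,z_{p(k)},\qquad q_k(a,-a)=-1+\vartheta_ko_k,$$
where
$$\vartheta_k=\varrho^{K+1}(10\cdot3^K)^{k-K-2},\qquad\varrho=\gamma/(4K).$$

Multiplying the entries and signal of cell $k$ by $\varrho^k$ preserves all comparisons. It also makes every coefficient at most $2\varrho$ in absolute value. The rescaled network is thus admissible, and Lemma 1 produces a $\gamma$-simple game in polynomial time. We argue in the unscaled variables.

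Let $\hat o_k$ be the extended circuit, as a function of the switch signals. Induction over the gates gives three facts:

- $o_k\le\hat o_k$, with equality if no gate cell can be improved.
- $\hat o_k$ is $2^K$-Lipschitz in the sup norm.
- If all switch signals are at most $B\ge1$ in absolute value, then $|o_k|\le3^KB$.

**Correctness.** A deterministic policy *represents* a configuration if every switch plays $(\sigma_j,\sigma_j)$, except that the permitted switch $k$ may play an off-diagonal pair.

If no switch is off the diagonal, then $z_j=d_j$ for all switches. Otherwise $d_k=-1$, and the third fact gives
$$|z_k+1|\le3^K\vartheta_k(1+|z_k+1|),$$
so $|z_k-d_k|\le\vartheta_{k+1}/5$. Descendants of $k$ have an error of the same size, and all other switches have none.

By the first two facts, every switch $j$ that is not permitted has $o_j\le-1/2$. Its off-diagonal entry is at most $-1-\vartheta_j/2$, while its current entry is at least $-1-\vartheta_j/5$. Neither agent can move there. An ascent step thus leads to a policy representing the same configuration or the next one.

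If some switch is permitted, the policy is not an equilibrium:

- If the switch is off the diagonal, one agent can move to the entry $+1$.
- If it is on the diagonal, either some gate cell can be improved, or $o_k=1$ and leaving the diagonal gains $\vartheta_k$.

Let $\pi^0$ represent the initial configuration. Every reachable equilibrium then represents the halting configuration, and its actions in register $W$ spell out $F^{2^{n-1}}(W^0)$. ∎

## C PROOFS OF SECTION 5

Let $p$ be an agent's probability of $+1$ in a cell. The projected updates and the NPG update in (2) are, respectively,
$$p\leftarrow\mathrm{clip}_{[0,1]}(p+\alpha_t\omega A),\qquad\operatorname{logit}p\leftarrow\operatorname{logit}p+\alpha_tA.\tag{20}$$
The parameters are as follows.

- For proximal-Q, $\alpha_t=\beta_t/8$ and $\omega=1$.
- For policy gradient, $\alpha_t=(1-\gamma)\beta_t/(8S)$ and $\omega=S\nu^{\pi^t}(X_k)/(1-\gamma)\in[1,\bar D]$.
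- For NPG, $\alpha_t=\beta_t/4$.

In every case $\alpha_t\le\beta_t$.

### C.1 Proof of Lemma 5

All assigned actions in stage 0 are $+1$. Consider a policy whose mean actions are all nonnegative, so that $\delta_k\le1$ and $g\le\eta$. Let $U=\max_{0\le k\le n}|u_k|$. By (3) and (6),
$$|h_k|\le2w_0+0.02U,\qquad|u_k|\le\max(U/2,\ g+|h_k|)\qquad(1\le k\le n).$$
Therefore $U\le(g+2w_0)/0.98$. By (4), every counter preference satisfies
$$A\ge g-2w_0-0.52U\ge0.46g-3.1w_0.\tag{21}$$

**First phase.** Let $Y_t$ be the largest mean action in a starter cell, and let $t_1$ be the first time that $Y_t>1/2$. Before $t_1$, the agents disagree with probability at least $3/8$ in each starter cell, so $g\ge3\eta/8$. By (21) and induction, all means remain nonnegative through time $t_1$, and all counter preferences before $t_1$ are at least $\eta/8$. If $t_1=\infty$, take $t_0=\infty$ and apply Lemma 2.

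Otherwise, (5) and (20) give, for all three algorithms,
$$Y_{t+1}+\zeta\le(1+2\bar D\alpha_t)(Y_t+\zeta).$$
For NPG this uses that the mean action is a $\frac12$-Lipschitz function of the logit. Since $Y_0=0$,
$$\sum_{t<t_1}\alpha_t\ge\frac{\ln(1/(2\zeta))}{2\bar D}=\frac{8E}\eta.$$
For the projected algorithms, every counter probability of $+1$ has therefore reached 1 by time $t_1$. For NPG, every counter logit is at least $\ln(2/\theta)$. In all cases $\delta_k\le\theta$.

**Second phase.** Suppose all $\delta_k\le\theta$. By (6),
$$|u_k-cu_{k-1}|\le\theta(U+|h_k|+g)\le\theta/10,$$
so $|u_k+w_k|\le\theta/5$. It follows that $h_k\le-w_k+\theta$, and (4) gives $A\ge g-1.2\theta$. Deviations thus cannot increase while $g>2\theta$.

Let $t_0$ be the first time $t\ge t_1$ at which $g\le2\theta$. Lemma 2 applies to all earlier policies. If $t_0$ is finite, $\pi^{t_0}$ has the stated properties. ∎

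### C.2 Proof of Theorem 4

Choose $\eta$ and $\theta$ as in Appendix B.1, and $\zeta$ as in Lemma 5. This $\zeta$ does not depend on $n$, so again $\epsilon_n=\Theta(c^n/n^6)$. Choose the largest $n$ with $\epsilon_n\ge\epsilon$, so that (19) holds. Count stages from time $t_0\le T$.

We show by induction that every waiting cell has $w_k\delta_k\le\ell/\bar D$. This holds at $t_0$ and is preserved within stages. In an even stage $k_-=n$, so its release creates no new waiting cell.

In an odd stage the active cell is $n$. Suppose the stage ends. Let $J$ be its steps up to the first time that $\delta_n<1$. The stage begins with $\delta_n\ge3/2$. By Lemma 6 and (20), step $t$ changes $\delta_n$ by at most $6\bar Dw_n\alpha_t$. Hence
$$\sum_{t\in J}\alpha_t\ge\frac1{12\bar Dw_n}.\tag{22}$$

At the start of every step in $J$, all waiting cells have pull at least $\Delta/2$, by Lemma 3. Each probability of $-\sigma_k$ in a waiting cell therefore either reaches zero or falls by at least
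$$\frac{\Delta}{24\bar Dw_n}>\frac{\ell}{\bar Dw_k}.$$
By the induction hypothesis it reaches zero. Thus $\Lambda=\theta$ at the release. Lemma 3(c) and (18) give $w_j\delta_j\le Ln^2\theta=\ell/\bar D$ for the newly waiting cells, completing the induction.

All releases are clean, so $T\ge2^{n-1}$ by Lemma 4(c). Moreover, $2^{n-2}$ odd stages end before $T$, and (22) gives
$$\sum_{t<T}\beta_t\ge\frac{2^{n-2}}{12\bar Dw_n}=\Omega\big((2/c)^n\big).$$
Both claims now follow from (19). ∎

## D PROOF OF THEOREM 5

Take $\eta=\gamma/100$, $\theta=\ell/(2L^n)$ and $\zeta$ as in Lemma 5 for NPG. Both $\theta$ and $\zeta$ are $2^{-O(n)}$, so $\epsilon_n\ge2^{-Cn}$ for a suitable $C$. Count stages from time $t_0\le T$. The proof of (17) applies unchanged. Hence all releases are clean, stages $0,\dots,2^{n-1}-1$ end before $T$, and $T\ge2^{n-1}$.

Let $\lambda_k=\ell/(2w_k)$. By (17), each probability of $-\sigma_k$ in a waiting cell is at most $\lambda_k$.

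For $1\le m<2^{n-1}$, let $J_m$ be the maximal initial run of steps in stage $m$ at whose start both agents in the active cell play its new assigned action with probability at most $\lambda_{k_+}$. By Lemma 4(b), this run ends within the stage, with one of these probabilities above $\lambda_{k_+}$. Put
$$\tau_m=\sum_{t\in J_m}\alpha_t.$$

**Leaving is slow.** At the start of each step in $J_m$, the policy is still $(m-1)$-regular. Indeed, the newly active cell still satisfies condition 2 of Definition 3 for its old assigned action, and no other deviation has increased since the release. By Lemma 3(b), each logit of the new action rises by at most $14\ell\tau_m$ during $J_m$.

**Waiting accumulates log-odds.** At the start of each step in $J_m$, we have $\delta_{k_+}\ge1$ in stage $m$. So cell $k_-$, which becomes active next, has pull at least $\Delta/2$. Its two logits of $-\sigma_{k_-}$ do not increase during the rest of the stage. They therefore end the stage at values no larger than
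$$\operatorname{logit}\lambda_{k_-}-\Delta\tau_m/2.$$

One of them must exceed $\operatorname{logit}\lambda_{k_-}$ when $J_{m+1}$ ends. For $m+1<2^{n-1}$, this gives
$$14\ell\,\tau_{m+1}\ge\Delta\tau_m/2,\qquad\text{so}\qquad\tau_{m+1}\ge16\tau_m.$$

At the start of stage 1, the two probabilities of the new action are at most $\theta\le\lambda_n/3$. One logit must therefore rise by at least 1, and $\tau_1\ge1/(14\ell)\ge16$. We conclude that
$$\sum_{t<T}\beta_t\ge\tau_{2^{n-1}-1}\ge16^{\,2^{n-1}-1}\ge2^{2^n}.\qquad∎$$
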